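# When Selfish Energy-Efficient Power Control Is Optimal: Traffic and Session-Length Thresholds in Large Networks with Packet Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish energy-efficient power control is known to be inefficient when transmitters always have data. This paper studies the stochastic game in which packets arrive at random into finite buffers, a transmitter interferes only while it radiates, and each transmitter may use any strategy based on its own arrivals and acknowledgments. The benchmark is an omniscient scheduler. We assume individually weak interferers, growing buffers and sessions, enough peak power to reach the most efficient SINR against any interference, and arrival rates that can be served at that SINR.

For the symmetric multiple access channel with $N$ users and the Rayleigh outage efficiency function, the limiting price of anarchy is obtained in closed form. If sessions last $o(N)$ slots, it equals one, over all Nash equilibria, exactly when the arrival rate is at most an explicit threshold set by the fixed power consumption. If sessions are much longer than $N$ slots, the price of anarchy of approximate equilibria exceeds one at every admissible rate. The short-session result follows from finite-$N$ bounds. These also cover heterogeneous networks with positive semidefinite gains and, for sessions of $o(\log N)$ slots, any smooth sigmoidal efficiency function. For finitely many user classes with a nonsingular gain matrix, short-session approximate equilibria are all asymptotically Pareto optimal at light traffic if and only if that matrix is diagonally stable.

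**Index Terms.** Cross-layer, distributed power control, energy-efficiency, interacting queues, price of anarchy, stochastic game.

## I. Introduction

Dense wireless networks leave little room for central coordination, and their terminals have good reason to save energy. It is therefore important to know how much is lost when every transmitter tunes its power for its own benefit.

Goodman and Mandayam [1] measured this benefit by the energy-efficiency (EE), the number of bits delivered per joule. The Nash equilibrium of their game is Pareto dominated [2]. Many remedies have been proposed, including pricing [2], hierarchy [3] and punishment in repeated play [4]. These works assume that a transmitter always has a packet to send.

Varma, Lasaulce, Hayel and Elayoubi [5] included a finite buffer and a fixed power consumption in the metric. In their two-user simulations, the price of anarchy (PoA) was close to one for arrival rates below about $0.4$ and rose sharply afterwards. They gave no theorem on the PoA, and they suggested a stochastic game with queue state information as a way to reach better equilibria. In their static model, a transmitter pays for radiated power only when it is active, but it counts as an interferer in every slot.

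We analyze the stochastic game, with interference generated only by actual transmissions. The mean interference a transmitter creates is then proportional to the radiated energy it tries to save. This suggests that selfishness could be harmless. A proof has three obstacles: the queues interact, equilibrium strategies can contain threats, and a scheduler can use time-sharing, which may save a great deal of energy [10].

Earlier dynamic models address other questions. The folk theorem of [6] relies on a public signal and leaves finite buffers to future work. The mean-field game of [7] has battery and channel states, and the queue-aware problem of [8] is centralized. The closest result in spirit is that of Menache and Shimkin [9], who find that one equilibrium is best for all users in a collision channel with prescribed throughputs. Here throughputs are chosen by the players, and every equilibrium is compared with every scheduler. A large population does not by itself give efficiency, since mean-field equilibria are in general inefficient [11].

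The contributions are as follows. They hold under the traffic, peak power and weak interferer assumptions of Sec. II, with errors that vanish as the buffers, the sessions and the population grow. A session is called short if its length is $o(1/\varepsilon)$, where $\varepsilon$ bounds the normalized cross gains. For efficiency functions without the convexity property of the Rayleigh one, short means $o(\log(1/\varepsilon))$.

1. For any pattern of gains, every equilibrium of a short session gives each user at least an explicit EE (Theorem 4.3).
2. For positive semidefinite gains, no scheduler can improve on this EE for all users, provided that the fixed consumptions exceed explicit levels (Theorems 3.5 and 4.4).
3. For homogeneous networks of this kind, we compute the limiting PoA of short sessions. It equals one exactly up to a critical arrival rate. On the multiple access channel we also compute it for approximate equilibria of sessions much longer than $N$. For the Rayleigh function this shows that the restriction on session length is sharp in order (Theorem 4.5).
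4. For user classes with a nonsingular, possibly non-reciprocal gain matrix, we determine which matrices make all short-session approximate equilibria Pareto optimal at light traffic (Theorem 4.6).

Several tools are borrowed. The fixed point of Sec. III is the classical one of power control [12]. Semidefiniteness plays a related role in Friedland's convexity theorem for spectral radii [13]. That noisy monitoring makes small players negligible goes back to work such as [14], [15], and Sugaya and Wolitzky [16] relate patience to population size in repeated games.

The paper is organized as follows. Sec. II gives the model and Sec. III the centralized benchmark. Sec. IV analyzes the equilibria and gives a distributed algorithm. Sec. V evaluates the formulas. The longer proofs are in the appendices.

## II. System Model

There are $N$ transmitter-receiver pairs and a session of $H$ slots. All powers are divided by the peak power $P_{\max}$, so that $p_i(t)\in[0,1]$. Let $g_{ji}$ be the gain from transmitter $j$ to receiver $i$. Put $a_{ij}=g_{ji}/g_{ii}$ for $j\ne i$, $a_{ii}=0$ and $A=(a_{ij})$. Let $\nu_i$ be the noise power divided by $g_{ii}P_{\max}$. The signal-to-interference-plus-noise ratio (SINR) is $p_i(t)/I_i(t)$, where
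$$I_i(t)=\nu_i+\sum_j a_{ij}p_j(t).$$

In slot $t$, a packet arrives at $i$ with probability $q_i$, independently of everything before. Let $X_i(t)$ be the indicator of this event. The transmitters then choose their powers simultaneously. Transmitter $i$ receives an acknowledgment (ACK), with indicator $Y_i(t)$, with probability $f(p_i(t)/I_i(t))$. The ACKs are conditionally independent. Buffers start empty and evolve as
$$Q_i(t+1)=\min\{K,\ (Q_i(t)+X_i(t)-Y_i(t))_+\}.\tag{1}$$
A packet is delivered when $Y_i(t)=1$ and $Q_i(t)+X_i(t)\ge1$. A transmitter may be silent at any time. If it radiates with nothing to send, its padding is acknowledged as usual but is not counted as data.

Write $\langle Z\rangle=H^{-1}\sum_t\mathbb E Z(t)$. Let $T_i$ be the expected number of deliveries per slot and let $P_i=\langle p_i\rangle$. The mean interference is $\bar I_i=\langle I_i\rangle=\nu_i+(AP)_i$. With fixed consumption $b_i$, the payoff is the EE of [5] for a unit gross rate:
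$$\eta_i=\frac{T_i}{b_i+P_i}.$$

A *strategy* chooses $p_i(t)$ from the transmitter's own arrivals up to slot $t$, its earlier ACKs and private randomness. It can thus depend on the whole history of the local queue. A *scheduler* chooses all powers jointly and observes the whole network.

The efficiency function $f$ is $C^2$ on $[0,\infty)$, with $f(0)=0$, $f(\infty)=1$ and $f'>0$ on $(0,\infty)$. It is sigmoidal, so that $f(\gamma)/\gamma$ increases up to a unique maximizer $\gamma^*>0$. Put $f^*=f(\gamma^*)$ and $\kappa=\gamma^*/f^*$. Then $\gamma^*f'(\gamma^*)=f^*$, and under any scheduler or strategy profile,
$$T_i\le q_i,\qquad \kappa T_i\le\langle p_i/I_i\rangle.\tag{2}$$
We say that **(R)** holds if $u\mapsto f(1/u)$ is convex. This is the case for the Rayleigh outage function $f(\gamma)=e^{-c_0/\gamma}$ used in [5], for which $f^*=1/e$.

We assume that, for some $\Lambda>1$ and $\varepsilon\in(0,1]$ and for all $i$:

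- **(A1) Traffic and scale.** $1/\Lambda\le q_i\le f^*$, $\nu_i\ge1/\Lambda$ and $1/\Lambda\le b_i\le\Lambda$.
- **(A2) Peak power.** $\gamma^*(\nu_i+\sum_ja_{ij})\le1-1/\Lambda$.
- **(A3) Weak interferers.** $a_{ij}\le\varepsilon$ for all $j$, and $\sum_ja_{ji}\le\Lambda$.

The total interference may be much larger than the noise. Put $k=\min\{K,\lfloor\sqrt H\rfloor\}$ and suppose $k\ge3$. The letter $C$ denotes constants that depend only on $f$ and $\Lambda$.

*Remark 1.* Some condition like (A2) is needed. Suppose that all users are alike and that $f(1/(\nu_i+\sum_ja_{ij}))<q_i\le f^*$. If the others use full power, no attainable SINR reaches $\gamma^*$. Permanent full power is then an asymptotic best response, even in networks that could carry all the traffic with less energy.

## III. The Centralized Benchmark

### A. Construction

For $0<T\le q$, let $P(T)$ be the solution of
$$P_i=\kappa T_i\,(\nu_i+(AP)_i)\quad\text{for all }i.\tag{3}$$
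Since $\kappa q_i\le\gamma^*$, (A2) makes the right side a sup-norm contraction with modulus $1-1/\Lambda$. Hence $P(T)$ is unique and lies in $(0,1)^N$. Define
$$P^*=P(q),\qquad \eta_i^*=\frac{q_i}{b_i+P_i^*}.$$

Throughputs will be bounded through a *virtual queue* $Z(t)$, which follows (1) with $k$ in place of $K$.

**Lemma 3.1.** *Fix a user and an integer $1\le n\le k$. Let $\pi(t)$ be its ACK probability given the past, and let $e(t)=(q-\pi(t))_+\mathbf 1\{Z(t)>k-n\}$. Then its throughput is at least $q-2/n-\langle e\rangle$.*

*Proof.* By induction $Z\le Q$, so each virtual delivery is a real one. Let $W=(Z-k+n)_+$, and let $O(t)$ indicate an overflow of $Z$. Then
$$W(t+1)^2\le (W(t)+X(t)-Y(t))^2-(2n+1)O(t).$$
Taking expectations and summing gives $(2n+1)\langle O\rangle\le1+2n\langle e\rangle$. At most $k$ packets remain in $Z$ at the end, and $k/H\le1/n$. ∎

In the *flat profile at $T$*, user $i$ transmits independently in each slot with probability $T_i/f^*$, at power $\gamma^*(\nu_i+(AP(T))_i)$.

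**Proposition 3.2.** *The flat profile at $T$ has mean powers $P(T)$ and throughputs at least $T_i-C(\sqrt\varepsilon+1/k)$. Against the flat profile at $q$, no strategy of user $i$ earns more than $\eta_i^*+C\sqrt\varepsilon$.*

*Proof.* The mean powers follow from (3). The interference $I_i(t)$ has mean $I_i^\circ=\nu_i+(AP(T))_i$ and variance at most $C\varepsilon$. Thus $\pi(t)=T_i+O(\sqrt\varepsilon)$, and Lemma 3.1 applies with $n=k$.

A deviation of $i$ leaves $I_i(t)$ unchanged. By (2), its throughput is at most $\min\{q_i,P_i/(\kappa I_i^\circ)\}+C\sqrt\varepsilon$. The ratio of this minimum to $b_i+P_i$ is largest at $P_i=\kappa q_iI_i^\circ=P_i^*$. ∎

### B. Properties

**Definition 3.3.** The network is of *positive type* if there are $\mu_i>0$ and $d_i\in[0,\varepsilon]$ such that $G=\mathrm{diag}(\mu)(A+\mathrm{diag}(d))$ is symmetric and positive semidefinite.

The multiple access channel (MAC) of [1], with path gains $h_i$ and spreading gain $\Gamma$, is an example. Here $a_{ij}=h_j/(\Gamma h_i)$, and one takes $\mu_i=h_i^2$ and $d_i=1/\Gamma$.

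Another example consists of links at points $x_i$ of Euclidean space, with cross gains $g_0(1+|x_i-x_j|^2)^{-\beta}$, $\beta>0$. This kernel is a mixture of Gaussians. One takes $\mu_i=g_{ii}$, $d_i=g_0/g_{ii}$ and $\varepsilon=\max_id_i$.

**Lemma 3.4.** *Consider any scheduler in a network of positive type. There are $m_i\in[0,\Lambda]$ and $\bar y_i>0$ such that*
$$P_i=m_i(\nu_i+\bar y_i),\qquad\kappa T_i\le(1+\Lambda\varepsilon)m_i,$$
*and such that, for every $v\in[0,1]^N$ and $z=Av$,*
$$\sum_i\mu_iz_i^2m_i\Big(1+\frac{\nu_i}{\bar y_i}\Big)\le\sum_i\mu_iv_i(z_i+\varepsilon v_i).\tag{4}$$

**Theorem 3.5.** *Let the network be of positive type, let $0<T^\circ\le q$, and let $P^\circ=P(T^\circ)$. Suppose that*
$$P_i^\circ\,(AP^\circ)_i\le\nu_ib_i\quad\text{for all }i,\tag{5}$$
*with equality whenever $T_i^\circ<q_i$. Put $w_i=\mu_i\nu_i(b_i+P_i^\circ)^2/T_i^\circ$. Then every scheduler satisfies*
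$$\sum_iw_i\eta_i\le(1+\Lambda\varepsilon)^2\sum_iw_i\frac{T_i^\circ}{b_i+P_i^\circ}.$$

Both proofs are in Appendix A. Condition (5) says that the fixed consumption is at least the mean radiated power multiplied by the interference-to-noise ratio.

## IV. Equilibrium Analysis and Distributed Algorithm

### A. Bounds for every equilibrium

A profile is a *$\delta$-equilibrium* if no user can raise its EE by more than $\delta$ by changing its strategy. Nash equilibria are the case $\delta=0$.

**Proposition 4.1.** *The game has a Nash equilibrium.*

*Proof.* There are finitely many histories of arrivals and ACKs. Pure strategies therefore form a compact cube, and strategies are probability measures on it. Both $T_i$ and $P_i$ are weakly continuous in the profile and affine in the strategy of $i$. Hence $\eta_i$ is continuous, and it is quasi-concave in that strategy. Glicksberg's fixed point theorem [20] applies to the best responses. ∎

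Define
$$\Delta=\delta+\frac{\ln k}{k}+\zeta,\qquad
\zeta=\begin{cases}\sqrt{\varepsilon H}&\text{under (R)},\\ e^{CH}\sqrt\varepsilon&\text{otherwise.}\end{cases}$$

**Proposition 4.2.** *In every $\delta$-equilibrium, for all $i$,*
$$\eta_i\ge\frac{q_i}{b_i+\kappa q_i\bar I_i}-C\Delta.\tag{6}$$

The proof is in Appendix C. It constructs a deviation that delivers nearly all packets at an energy of $\kappa\bar I_i$ each, and it bounds the reaction of the other users.

**Theorem 4.3.** *For arbitrary gains satisfying (A1)–(A3), every $\delta$-equilibrium has $P_i\le P_i^*+C\Delta$ and $\eta_i\ge\eta_i^*-C\Delta$ for all $i$.*

*Proof.* Since $\eta_i\le q_i/(b_i+P_i)$, (6) gives
$$P_i\le\kappa q_i(\nu_i+(AP)_i)+C\Delta.$$
Subtract (3) at $T=q$. The number $u=\max_i(P_i-P_i^*)_+$ satisfies $u\le(1-1/\Lambda)u+C\Delta$, which proves the first claim. It follows that $\kappa q_i\bar I_i\le P_i^*+C\Delta$. Substituting in (6) proves the second. ∎

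**Theorem 4.4.** *Consider any $\delta$-equilibrium in a network of positive type.*

1. *Its payoffs satisfy $\sum_i\mu_i|\eta_i-\eta_i^*|\le C\Delta\sum_i\mu_i$.*
2. *Suppose (5) holds at $T^\circ=q$. Then the payoffs $\eta'$ of any scheduler satisfy $\sum_iw_i\eta_i'\le\sum_iw_i(\eta_i+C\Delta)$. In particular, no scheduler gives every user a gain larger than $C\Delta$.*

*Proof.* Part 2 combines Theorems 3.5 and 4.3.

For part 1, apply (4) to the equilibrium with $v=P$. Since $z_i^2/\bar y_i\ge2z_i-\bar y_i$, the $i$th term on the left is at least $\mu_i(m_i\bar I_i^2-\nu_iP_i)$. With $D_i=\kappa T_i\bar I_i-P_i$, we obtain
$$\sum_i\mu_i\bar I_iD_i\le C\varepsilon\sum_i\mu_i.$$
On the other hand, (6) rearranges to $D_i\ge b_i(1-T_i/q_i)-C\Delta$. Also $1/\Lambda\le\bar I_i\le1/\gamma^*$ and $\varepsilon\le\Delta$. The $\mu$-weighted averages of $|D_i|$ and of $q_i-T_i$ are therefore at most $C\Delta$. The same then holds for $|r_i|$, where $r_i=\kappa q_i\bar I_i-P_i$.

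Now $P^*-P=\kappa\,\mathrm{diag}(q)A(P^*-P)+r$. By $\mu_ia_{ij}=\mu_ja_{ji}$ and (A2), the matrix $\kappa\,\mathrm{diag}(q)A$ contracts the norm $\sum_i\mu_i|x_i|/q_i$ by the factor $1-1/\Lambda$. So the weighted average of $|P_i-P_i^*|$ is at most $C\Delta$ as well, and part 1 follows. ∎

### B. The price of anarchy

Call a network *homogeneous* if $q$, $b$ and $\nu$ are common to all users, $A$ is symmetric with all row sums equal to $\alpha>0$, and $A+\varepsilon\,\mathrm{Id}$ is positive semidefinite. The *symmetric MAC* is the case $a_{ij}=\varepsilon=\alpha/(N-1)$ for $j\neq i$. Define
$$\mathrm{PoA}(\delta)=\frac{\sup_{\text{schedulers}}\sum_i\eta_i}{\inf_{\delta\text{-equilibria}}\sum_i\eta_i},$$
$$\eta(T)=\Big(\frac bT+\frac{\kappa\nu}{1-\kappa\alpha T}\Big)^{-1},\qquad q_c=\frac1{\kappa\big(\alpha+\sqrt{\alpha\nu/b}\big)}.$$

**Theorem 4.5.** *Consider homogeneous networks satisfying (A1)–(A3), with $q,b,\nu,\alpha$ fixed, $\varepsilon\to0$ and $K,H\to\infty$.*

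1. *(Short sessions.) If $\zeta\to0$ and $\delta\to0$, with $\delta=0$ allowed, then*
$$\mathrm{PoA}(\delta)\to\begin{cases}1,&q\le q_c,\\[4pt] \dfrac{b/q+\kappa\nu/(1-\kappa\alpha q)}{\kappa(\sqrt{\alpha b}+\sqrt\nu)^2}>1,&q>q_c.\end{cases}\tag{7}$$
*The limit is the same if the best equilibrium replaces the worst.*

2. *(Long sessions.) On the symmetric MAC with $H/N\to\infty$, the upper and lower limits of $\mathrm{PoA}(\delta)$ as $N\to\infty$ both tend, as $\delta\downarrow0$, to*
$$\eta(\min\{q,q_c\})\Big(\frac bq+\kappa(\nu+\alpha)\Big)>1.\tag{8}$$

*On the symmetric MAC under (R), the condition $\zeta\to0$ is exactly $H/N\to0$.*

*Proof.* For a common throughput $T$, (3) gives $P(T)=\kappa T\nu/(1-\kappa\alpha T)$, and so $T/(b+P(T))=\eta(T)$. Condition (5) reads $\alpha P(T)^2\le\nu b$, that is, $T\le q_c$.

Apply Theorem 3.5 with $T^\circ=\min\{q,q_c\}$. All weights are equal, so the centralized optimum per user is at most $\eta(T^\circ)+o(1)$. Proposition 3.2 shows that this value is attained in the limit.

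In short sessions, Theorem 4.4 shows that the mean EE of every equilibrium tends to $\eta(q)$. The function $1/\eta$ is strictly convex, with minimum $\kappa(\sqrt{\alpha b}+\sqrt\nu)^2$ at $q_c$. This proves (7).

For part 2, let $\eta_{\min}=q/(b+\kappa q(\nu+\alpha))$. It is smaller than $\eta(q)$, because $P^*<1$. By Lemma 3.1, a user secures $\eta_{\min}-o(1)$ by transmitting with probability $q/f^*$ at power $\gamma^*(\nu+\alpha)$. Conversely, Appendix D constructs, for each $\delta>0$ and all large $N$, a $\delta$-equilibrium in which every payoff is at most $\eta_{\min}+\delta$. ∎

*Remark 2.* Both features of the metric of [5] matter in (7). Selfish users carry all their traffic, whereas a scheduler would stop at $q_c$, so a limited arrival rate removes the conflict. The fixed consumption is what makes such rates exist, since $q_c\to0$ as $b\to0$.

### C. Non-reciprocal networks

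Consider a fixed number of classes, such as cells, with $n$ users each. Class $r$ has parameters $q_r,\nu_r,b_r>0$. For distinct users $i$ in class $r$ and $j$ in class $s$, let $a_{ij}=M_{rs}/n$. Assume $\gamma^*(\nu_r+\sum_sM_{rs})<1$, and let $n,K,H\to\infty$.

A sequence of profiles is *dominated* if, along a subsequence, there are schedulers under which no user loses more than $o(1)$ and all users of one class gain at least a fixed positive amount. The matrix $M$ is *diagonally stable* if $DM+M^{\mathsf T}D$ is positive definite for some positive diagonal $D$.

**Theorem 4.6.** *Let $M$ be nonnegative and nonsingular.*

1. *If $M$ is diagonally stable, there is $q_0>0$ such that, whenever all $q_r\le q_0$, no sequence of $\delta$-equilibria with $\Delta\to0$ is dominated.*
2. *Otherwise, whenever all $q_r<f^*$, the flat profiles at $q$ form a dominated sequence of $o(1)$-equilibria.*

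The proof is in Appendix E.

### D. A distributed algorithm

Under (R), the deviation behind Proposition 4.2 is the following rule. It resembles the ACK-driven outer loop of CDMA systems [17], with the level in decibels tied to a queue length. It needs no knowledge of the gains.

**Algorithm 1 (transmitter $i$).** Set $\theta=(\ln k)/k$ and $Z=0$. In each slot:

1. With probability $q_i/f^*$, transmit at power $\ell=e^{-\theta(k-Z)}$. Otherwise stay silent.
2. Update $Z\leftarrow\min\{k,(Z+X_i-Y_i)_+\}$.

**Proposition 4.7.** *Assume (R), (A1) and (A2). Whatever strategies the other users follow, Algorithm 1 achieves $T_i\ge q_i-C\theta$ and $P_i\le\kappa q_i\bar I_i+C\theta$.*

The proof is in Appendix B. If all users run the algorithm, the contraction argument of Theorem 4.3 gives $\eta_i\ge\eta_i^*-C\theta$. This requires neither weak interferers nor short sessions.

## V. Numerical Illustration

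The table evaluates the limits (7) and (8) for $f(\gamma)=e^{-1/\gamma}$, $\alpha=0.8$, $\nu=0.1$ and $b=0.02$. Here $q_c\approx0.131$.

| $q$ | 0.10 | 0.20 | 0.30 | 0.35 |
|---|---|---|---|---|
| $H/N\to0$ | 1 | 1.09 | 1.59 | 2.24 |
| $H/N\to\infty$ | 4.83 | 4.78 | 4.72 | 4.70 |

The high interference parameters of [5] correspond to $\alpha=0.8$, $\nu=4\cdot10^{-4}$ and $b=1$. With the same $f$, they give $q_c\approx0.45$. If that interference is spread over many users, the short-session PoA thus tends to one on the whole range $q\le1/e$ covered here.

## VI. Conclusion

In large buffered networks of positive type, under (A1)–(A3), every equilibrium of a short session is asymptotically Pareto optimal once the fixed consumptions satisfy (5). No pricing, hierarchy or signaling is required. On the symmetric MAC under (R), this efficiency is lost when the arrival rate exceeds $q_c$. For approximate equilibria it is also lost when the session is much longer than the number of users.

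The efficiency results do not cover a few strong interferers, small buffers, arrival rates above $f^*$, or exact SINR feedback, which makes deviations visible. It also remains open whether (8) holds for exact equilibria, and how the PoA behaves when $H/N$ has a positive finite limit.

## Appendix A. Proof of the Centralized Bound

*Proof of Lemma 3.4.* Fix a slot with power vector $p$. Let $y_i=\varepsilon+(Ap)_i$ and $D=\mathrm{diag}(p_i/(\mu_iy_i))$. The nonnegative matrix $DG$ satisfies $DGp\le p$, and its rows vanish outside the support of $p$. Its spectral radius is therefore at most one. Hence $G^{1/2}DG^{1/2}\preceq\mathrm{Id}$, and so $GDG\preceq G$. Evaluating at $v$ and using $(Gv)_i\ge\mu_iz_i\ge0$ gives
$$\sum_i\mu_iz_i^2\,\frac{p_i}{y_i}\le\sum_i\mu_iv_i(z_i+\varepsilon v_i).\tag{9}$$

Let $\hat\gamma_i=p_i/(\nu_i+y_i)$, $m_i=\langle\hat\gamma_i\rangle$ and $\bar y_i=\langle\hat\gamma_iy_i\rangle/m_i$, with $\bar y_i=1$ if $m_i=0$. Then $P_i=m_i(\nu_i+\bar y_i)$. The bound on $T_i$ follows from (2) and $\nu_i+y_i\le(1+\Lambda\varepsilon)I_i$. Jensen's inequality with weights $\hat\gamma_i$ gives
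$$\langle p_i/y_i\rangle=\langle\hat\gamma_i(1+\nu_i/y_i)\rangle\ge m_i(1+\nu_i/\bar y_i).$$
Averaging (9) proves (4). ∎

*Proof of Theorem 3.5.* Take $v=P^\circ$ in Lemma 3.4. Fix a user and drop its index. Put
$$c=\kappa T^\circ,\quad B=b+P^\circ,\quad g=\nu B-P^\circ z,\quad s=\frac{T}{(1+\Lambda\varepsilon)T^\circ}.$$
Then $P^\circ=c(\nu+z)$ and $m\ge cs$, and $g>0$ by (5). We claim that
$$\frac{\nu B^2s}{b+m\nu+m\bar y}-z^2m\Big(1+\frac\nu{\bar y}\Big)\le g.\tag{10}$$
This is clear if $m=0$. Otherwise, the Cauchy–Schwarz inequality gives
$$\frac{\nu B^2s}{(b+m\nu)+m\bar y}\le\frac{\nu(B\sqrt s-zm)^2}{b+m\nu}+\frac{\nu z^2m}{\bar y}.$$
The left side of (10) is thus at most
$$\frac{\nu B^2s-2\nu Bzm\sqrt s-z^2bm}{b+m\nu}.$$
Since $m\ge cs$, it suffices to show that
$$\psi(s)=2\nu Bzc\,s^{3/2}+(z^2b+g\nu)cs+gb-\nu B^2s$$
is nonnegative. The function $\psi$ is convex. Substituting $B=b+c(\nu+z)$ gives
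$$\psi(1)=0,\qquad\psi'(1)=(b+c\nu)(P^\circ z-\nu b).$$
If $T^\circ<q$, then $\psi'(1)=0$. If $T^\circ=q$, then $\psi'(1)\le0$ and $s\le1$. In both cases $\psi(s)\ge\psi'(1)(s-1)\ge0$, which proves (10).

Multiply (10) by $\mu_i$, sum over $i$ and use (4):
$$\frac{\sum_iw_i\eta_i}{1+\Lambda\varepsilon}\le\sum_i\mu_i\big(\nu_iB_i+\varepsilon (P_i^\circ)^2\big)\le(1+\Lambda\varepsilon)\sum_i\mu_i\nu_iB_i.$$
Finally, $\mu_i\nu_iB_i=w_iT_i^\circ/B_i$. ∎

## Appendix B. Proof of Proposition 4.7

Drop the index $i$ and put $x=q/f^*$. By (R), $f(1/u)$ lies above its tangent at $u=1/\gamma^*$. This says that $f(\gamma)\ge f^*(2-\gamma^*/\gamma)$. Therefore
$$\ell\,\big(q-xf(\ell/I)\big)\le q(\gamma^*I-\ell).\tag{11}$$
The right side is linear in $(\ell,I)$, so no independence between the queue and the interference is needed.

The level $\ell$ starts at its minimum $1/k$ and never exceeds one. Allowing for reflection at $Z=0$,
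$$\ell(t+1)\le\ell(t)e^{\theta(X-Y)}+\frac\theta k\le\ell(t)+\theta\ell(t)(X-Y)+\theta^2+\frac\theta k.$$
The decision to transmit is independent of $(\ell(t),I(t))$. Take expectations, apply (11) and sum over $t$. Since $\ell(H+1)\ge\ell(1)$, we get
$$q\langle\ell\rangle\le q\gamma^*\bar I+\theta+1/k.$$
As $P=x\langle\ell\rangle$, the power bound follows.

Let $n=\min\{k,\lceil1/(\Lambda\theta)\rceil\}$. If $Z>k-n$, then $\ell\ge1-1/\Lambda\ge\gamma^*I$ by (A2), so the ACK probability is at least $q$. Lemma 3.1 gives $T\ge q-2/n\ge q-C\theta$. ∎

## Appendix C. Proof of Proposition 4.2

Fix the equilibrium and a user $i$. It is enough to find a deviation with throughput at least $q_i-C\Delta$ and mean power at most $\kappa q_i\bar I_i+C\Delta$. Here $\bar I_i$ is the value *at the equilibrium*.

### A. Under (R)

Let $i$ use Algorithm 1. By Proposition 4.7, it remains to show that a change of strategy by $i$ changes $\bar I_i$ by at most $C\sqrt{\varepsilon H}$.

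All SINRs are at most $\Lambda$. On $(-\infty,\ln\Lambda]$, the increasing function $h(y)=f(e^y)$ has a bounded second derivative and stays away from one. Hence
$$h'(y)^2=2\int_{-\infty}^yh'h''\le Ch(y),$$
and $\arcsin\sqrt h$ is Lipschitz. The Hellinger affinity of two Bernoulli laws with means $\pi,\pi'$ is $\cos(\arcsin\sqrt\pi-\arcsin\sqrt{\pi'})$.

For any profile, compare the network with the one in which $a_{ji}=0$ for all $j$. Condition on all arrivals and private randomness. Given the same earlier ACKs, the powers in the two networks agree. The log-SINRs of an active user $j$ then differ by at most $\Lambda a_{ji}$, and a silent user receives no ACK in either network. The laws of the next ACK vector thus have affinity at least $1-C\sum_ja_{ji}^2\ge1-C\varepsilon$.

By induction over the slots, the laws of the whole play have affinity $\rho\ge1-C\varepsilon H$. Their total variation distance is at most $\sqrt{2(1-\rho)}\le C\sqrt{\varepsilon H}$. In the modified network, the law of the other users' powers does not depend on the strategy of $i$. Since $I_i$ is bounded, making the comparison for both profiles proves the claim.

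### B. Without (R)

We use the standard coupling for propagation of chaos [18]. In an auxiliary system, each user $j$ plays its equilibrium strategy against the deterministic interference
$$J_j(t)=\nu_j+\sum_la_{jl}\,\mathbb E\tilde p_l(t),$$
where $\tilde p$ denotes the auxiliary powers. This defines $J$ recursively in $t$, and the auxiliary users are independent.

Couple this system to the real one, in which $i$ plays any strategy. For each $j\ne i$, use the same arrivals, the same private randomness and the same uniform variables to decide ACKs. Let $d(t)$ be the largest probability, over $j\ne i$, that the two ACK histories of $j$ differ before slot $t$.

The variance of $\sum_la_{jl}\tilde p_l(t)$ is at most $C\varepsilon$, and user $i$ contributes at most $\varepsilon$ to any interference. So, for every $j$,
$$\mathbb E|I_j(t)-J_j(t)|\le C(d(t)+\sqrt\varepsilon).$$
Since $f(p/I)$ is Lipschitz in $I$, we have $d(t+1)\le d(t)+C(d(t)+\sqrt\varepsilon)$. Consequently $\mathbb E|I_i(t)-J_i(t)|\le e^{CH}\sqrt\varepsilon=\zeta$, whatever $i$ plays.

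At the equilibrium this gives $\langle J_i\rangle\le\bar I_i+\zeta$. Now let $i$ transmit with probability $q_i/f^*$ at power $\gamma^*J_i(t)\le1$. Its mean power is $\kappa q_i\langle J_i\rangle$. By Lemma 3.1 with $n=k$, its throughput is at least $q_i-2/k-C\zeta$. ∎

## Appendix D. Wasteful Equilibria in Long Sessions

Fix an integer $m\ge4$. In this appendix, constants in $O(\cdot)$ may depend on $f,q,b,\nu,\alpha$ but not on $m$. Terms $o(\cdot)$ refer to $N\to\infty$ and are uniform over deviations. Put
$$a=\frac\alpha{N-1},\quad x=\frac q{f^*},\quad p'=\gamma^*(\nu+\alpha),\quad P'=xp',\quad n=\lceil xN\rceil.$$
Then $\eta_{\min}=q/(b+P')$. The users will spend $P'$ and jointly test whether anyone spends less.

### A. Strategies

Divide the session into $m$ blocks of $L=\lfloor H/m\rfloor$ slots, and let the users be silent in any leftover slots. Put $L'=\lfloor L/m\rfloor$ and $L_0=L-2L'$. Both $L'/N$ and $L_0/N$ tend to infinity. Each block has three phases.

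*Review ($L_0$ slots).* User $j$ is scheduled in slot $t$ if $(j+tn)\bmod N<n$. Scheduled users transmit at $p'$ and the others are silent. Exactly $n$ users are scheduled in each slot. In any $w$ consecutive slots, each user is scheduled $wn/N$ times, up to an error of one. Let $I_0=\nu+a(n-1)p'$ and $\pi_0=f(p'/I_0)\ge f^*$. User $j$ computes
$$S_j=\frac1{L_0}\sum_{t:\ j\text{ scheduled}}(Y_j(t)-\pi_0).$$
Let $R_j$ be $\sin(\sqrt NS_j)$ minus its mean when all users comply.

*Report ($L'$ slots).* User $j$ draws a fair sign $\xi_j$ and transmits at power
$$\tfrac12+\tfrac1{12}\big(R_j+\xi_j/m^2\big)\in[\tfrac14,\tfrac34].$$
It estimates its interference by projecting its ACK frequency onto the attainable range and inverting $f$. It writes the estimate as $\nu+\alpha/2+\alpha V_j/(12\sqrt N)$.

*Vote ($L'$ slots).* User $j$ transmits at power $1$ if $V_j>1/m$, and at power $1/2$ otherwise. It checks whether its ACK frequency is closer to the value for interference $\nu+\alpha$ or to the value for $\nu+\alpha/2$. In the first case it switches to full power for the rest of the session.

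### B. Outcome of one block

Let $i$ play any strategy, and suppose that no other user has switched. Let $\hat p_i(t)$ be the scheduled power of $i$, and $\bar p$ its realized average power in the review.

Given the powers of $i$, the review ACKs of the other users are independent. For a scheduled user, the ACK probability is
$$\pi_0-a\beta\,(p_i(t)-\hat p_i(t))+o(1/N),\qquad\beta=\lim_{N\to\infty}\frac{p'f'(p'/I_0)}{I_0^2}>0.$$
As long as these probabilities are within $O(1/N)$ of $\pi_0$, we have $\sqrt NS_j\to0$ in mean square. Changing one of them by $u$ therefore changes $\mathbb E\sin(\sqrt NS_j)$ by $u\sqrt N(1+o(1))/L_0$. Change them one at a time and sum over $j\ne i$. Each slot is counted $n$ or $n-1$ times, so
$$\sum_{j\ne i}\mathbb ER_j=\sqrt N\,\alpha\beta x\,(P'-\bar p)+o(\sqrt N).$$
The conditional variance of $\sum_{j\neq i} R_j$ is at most $N^2/L_0=o(N)$. Hence, up to an error that vanishes in probability,
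$$V:=\frac1{\sqrt N}\sum_{j\ne i}\Big(R_j+\frac{\xi_j}{m^2}\Big)=\alpha\beta x\,(P'-\bar p)+\frac{\Xi}{m^2}.\tag{12}$$
Here $\Xi=N^{-1/2}\sum_{j\ne i}\xi_j$ is independent of $\bar p$ and asymptotically standard normal.

Throughout the report, every $j\ne i$ sees interference $\nu+\alpha/2+\alpha V/(12\sqrt N)+O(1/N)$. The inverse of $f$ is Lipschitz on the relevant compact range. Thus
$$\mathbb E(V_j-V)^2=O(N/L'+1/N)\to0.$$
By (12) and the central limit theorem, $\Pr(|V-1/m|\le h_N)\to0$ for every sequence $h_N\to0$. Choose $h_N$ to vanish slowly and apply Markov's inequality. With probability $1-o(1)$, all but $o(N)$ votes agree with the indicator of $\{V>1/m\}$.

The interference during the vote is then $\nu+\alpha+o(1)$ or $\nu+\alpha/2+o(1)$, accordingly. Since $L'/N\to\infty$, Hoeffding's inequality and a union bound show that all users $j\ne i$ read it correctly with probability $1-o(1)$. They all switch if $V>1/m$, and none switches otherwise.

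By (12) and Chebyshev's inequality, each of the following events has probability $O(m^{-2})+o(1)$:

- a switch occurs although $i$ complies;
- no switch occurs although $\bar p\le P'-2/(\alpha\beta xm)$.

### C. Payoffs

Suppose first that all users comply. For large $N$, a switch occurs in some block with probability $O(1/m)$. Reports and votes occupy a fraction $O(1/m)$ of the slots. Thus $P_i=P'+O(1/m)$.

Cut the reviews into windows of at most $k$ slots. Within one window, the virtual queue cannot both empty and later overflow. Its overflows there are therefore at most the positive part of the largest partial sum of $X_i-Y_i$. Since $\pi_0n/N\ge q$, Doob's inequality bounds the mean of this quantity by $O(\sqrt k)$. It follows that $T_i\ge q-O(1/m)$ and $\eta_i=\eta_{\min}+O(1/m)$ for large $N$.

Now let $i$ deviate. Let $\tau$ be the end of the first block after which some $j\ne i$ switches, with $\tau=H$ if there is none. Outside an event of probability $O(1/m)$, any such switch is unanimous, and $\bar p\ge P'-O(1/m)$ in all blocks up to $\tau$ except possibly the last.

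The expected energy of $i$ up to $\tau$ is thus at least $P'\mathbb E\tau-O(H/m)$. Its expected deliveries up to $\tau$ are at most $q\mathbb E\tau$, by Wald's identity. After a unanimous switch $I_i=\nu+\alpha$, so expected energy is at least $\kappa(\nu+\alpha)=P'/q$ times expected deliveries. Altogether,
$$P_i\ge (P'/q)\,T_i-O(1/m).$$
Since $T_i\le q$, this gives $\eta_i\le\eta_{\min}+O(1/m)$. The profile is therefore an $O(1/m)$-equilibrium for large $N$, and $m$ is arbitrary. ∎

## Appendix E. Proof of Theorem 4.6

Vectors are now indexed by classes. Let $c_r=\kappa q_r$ and $I(p)=\nu+Mp$. Let $\hat P$ solve $\hat P_r=c_rI_r(\hat P)$, and put $\hat I=I(\hat P)$. By (3), $P_i^*\to\hat P_r$ for users $i$ of class $r$. With $u=p-\hat P$, $v=Mu$ and $\gamma_r=p_r/I_r(p)$, we have
$$u_r-c_rv_r=(\gamma_r-c_r)(\hat I_r+v_r).\tag{13}$$

### A. The diagonally stable case

Choose $D$ and $\lambda>0$ with $u^{\mathsf T}DMu\ge\lambda|u|^2$ for all $u$. We claim that, for small $q$,
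$$\Phi(p)=\sum_rD_r\nu_r(\gamma_r-c_r)v_r=\sum_rD_r\frac{\nu_r}{I_r(p)}(u_r-c_rv_r)v_r$$
is nonnegative on the unit cube. There is $\rho>0$ such that $\Phi\ge\lambda|u|^2/2$ when $|p|\le\rho$ and $q$ is small. On the compact set $|p|\ge\rho$, $\Phi$ converges uniformly as $q\to0$ to $\sum_rD_r\nu_rp_r(Mp)_r/I_r(p)$. This limit is positive, because $M$ is nonnegative and $M_{rr}>0$. The claim follows.

Suppose that dominating schedulers exist, and let $p(t)$ be their class-average powers. Pass to a subsequence along which the class-average throughputs and powers converge to $T_r$ and $P_r$. Put $l_r=1-T_r/q_r\ge0$. A user of class $r$ sees interference $I_r(p(t))+O(1/n)$, so (2) gives $\kappa T_r\le\liminf\langle\gamma_r\rangle$.

Multiply (13) by $D_r\nu_r$, sum over $r$, average and use $\Phi\ge0$. This gives
$$\sum_r\omega_r(P_r-\hat P_r)\ge-\sum_rD_r\nu_r\hat P_rl_r,\qquad\omega_r=D_r\nu_r-\sum_sD_s\nu_sc_sM_{sr}.$$
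For small $q$, all $\omega_r$ are positive. Domination and Theorem 4.3 imply $T_r/(b_r+P_r)\ge q_r/(b_r+\hat P_r)$, strictly for one class. Equivalently, $P_r-\hat P_r\le-l_r(b_r+\hat P_r)$, strictly for one class. Hence
$$\sum_rl_r\big[\omega_r(b_r+\hat P_r)-D_r\nu_r\hat P_r\big]<0.$$
Each bracket tends to $D_r\nu_rb_r>0$ as $q\to0$, so this is impossible for small $q$.

### B. The remaining case

The flat profiles at $q$ are $o(1)$-equilibria by Proposition 3.2. To dominate them, we use the alternative of [19]. Apply the minimax theorem to $\mathrm{tr}(DM\Sigma)$, over nonnegative diagonal $D$ and positive semidefinite $\Sigma$, both of unit trace. A positive value would make $M$ diagonally stable. So there is such a $\Sigma$ with $(M\Sigma)_{rr}\le0$ for all $r$.

Let $u$ be a finitely supported, symmetric random vector with covariance $\Sigma$, and let $v=Mu$. Then $\mathbb Eu_rv_r\le0$ for all $r$. Since $M$ is nonsingular, some $v_{r_0}$ is not almost surely zero. For $p=\hat P+hu$, (13) and symmetry give
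$$\mathbb E\gamma_r-c_r=h^2\,\mathbb E\frac{c_rv_r^2-u_rv_r}{\hat I_r^2-h^2v_r^2}.$$
This is zero if $v_r=0$ almost surely. Otherwise it is positive for small $h>0$.

Let the scheduler draw $u$ afresh in each slot. Users of class $r$ then transmit independently with probability $\gamma_r/\gamma^*$, at power $\gamma^*I_r(p)$. This is admissible for small $h$, because $0<q_r<f^*$. The mean power is $\hat P_r$. As $n\to\infty$, the ACK probability tends to $\mathbb E\gamma_r/\kappa\ge q_r$, with strict inequality for $r_0$.

Finally, multiply the transmission probability of class $r_0$ by a constant slightly below one. This only lowers interference, and all limiting ACK probabilities remain at least $q_r$. By Lemma 3.1, all throughputs tend to $q_r$. Class $r_0$ spends strictly less than $\hat P_{r_0}$, and the other classes spend $\hat P_r$. ∎
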